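# A short proof of the unboundedness theorem for Benson's scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract** Soleimani-damaneh and Zamani proved that a multiobjective problem with finitely many objectives, ordered componentwise, has no properly efficient solution if Benson's scalar problem is unbounded. No convexity is required. This note derives their theorem from one chain of inequalities, obtained directly from Geoffrion's definition. The proof uses no auxiliary cone, sequence or compactness argument, and it gives an explicit bound on each slack variable of Benson's problem.

**Keywords** Multiobjective optimization · Proper efficiency · Benson's problem · Bounded trade-offs

## 1 Preliminaries

Let $X\subseteq\mathbb R^n$ and $\mathbf f:\mathbb R^n\to\mathbb R^m$ be arbitrary. We study the problem

$$\min_{\mathbf x\in X}\ \mathbf f(\mathbf x)=\big(f_1(\mathbf x),\ldots,f_m(\mathbf x)\big).\tag{MOP}$$

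Inequalities between vectors are componentwise, $\mathbb R^m_+$ is the nonnegative orthant, and $\mathbf e_k$ is the $k$-th unit vector. A point $\hat{\mathbf x}\in X$ is *efficient* if no $\mathbf x\in X$ satisfies both $\mathbf f(\mathbf x)\le\mathbf f(\hat{\mathbf x})$ and $\mathbf f(\mathbf x)\ne\mathbf f(\hat{\mathbf x})$. Proper efficiency requires in addition that a gain in one objective be paid for by a comparable loss in another. We recall three standard formulations.

**Definition 1** [3] An efficient point $\hat{\mathbf x}$ is *properly efficient in Geoffrion's sense* if some constant $M>0$ has the following property. Whenever $\mathbf x\in X$ and $f_k(\mathbf x)<f_k(\hat{\mathbf x})$, there is an index $j$ with $f_j(\mathbf x)>f_j(\hat{\mathbf x})$ and

$$f_k(\hat{\mathbf x})-f_k(\mathbf x)\le M\big(f_j(\mathbf x)-f_j(\hat{\mathbf x})\big).$$

**Definition 2** [2] A point $\hat{\mathbf x}\in X$ is *properly efficient in Benson's sense* if the closed cone $K=\operatorname{cl}\operatorname{cone}\big(\mathbf f(X)+\mathbb R^m_+-\mathbf f(\hat{\mathbf x})\big)$ meets $-\mathbb R^m_+$ only at $\mathbf 0$. Here $\operatorname{cone}(A)=\bigcup_{\alpha\ge0}\alpha A$.

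**Definition 3** [5] A point $\hat{\mathbf x}\in X$ is *properly efficient in Henig's sense* if there is a pointed convex cone $C$ with $\mathbb R^m_+\setminus\{\mathbf 0\}\subseteq\operatorname{int}C$ such that $\mathbf f(\hat{\mathbf x})-\mathbf f(\mathbf x)\notin C\setminus\{\mathbf 0\}$ for all $\mathbf x\in X$.

The three definitions describe the same set [2,5], which we denote by $X_{PE}$, as in [7]. We work with Definition 1. Remark 1 treats the other two directly, so the result does not depend on this equivalence.

## 2 Scalarization

To test a given point $\mathbf x^0\in X$ for efficiency, Benson [1] maximizes the total improvement that can be made on it:

$$\begin{aligned}\max\quad&\sum_{k=1}^m l_k\\ \text{s.t.}\quad&l_k=f_k(\mathbf x^0)-f_k(\mathbf x)\ge0,\quad k=1,\ldots,m,\\&\mathbf x\in X.\end{aligned}\tag{1}$$

The optimal value is zero exactly when $\mathbf x^0$ is efficient. For the case of an infinite optimal value, he obtained the following result.

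**Theorem A** [1] *For a convex set $X$ and convex objectives $f_1,\ldots,f_m$, unboundedness of Problem (1) implies $X_{PE}=\emptyset$.*

Soleimani-damaneh and Zamani [7] removed the convexity assumptions. Starting from Henig's cone $C$, they place a ball in $C$ around each unit vector and solve an auxiliary system to control the coordinate directions. They then reach all other nonnegative directions by convex combinations.

The shortest earlier proof known to us is a later one by the same authors [9, Theorem 3.3], which also covers more general scalarizations. It supposes that a set $\{\mathbf y\in\mathbf f(X):\mathbf y\le\mathbf u\}$ is unbounded, normalizes a divergent sequence in it, and extracts a limiting direction by compactness. That direction lies in $-\operatorname{int}C$, which leads to a contradiction. A related necessary condition for $X_{PE}\neq\emptyset$, stated through the recession cone of $\mathbf f(X)$, is recalled in [6, Section 4.2].

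The proof below needs neither the cone nor the limiting direction. The constraints of (1) cap every loss relative to a properly efficient point, and Definition 1 then caps every gain.

**Theorem 1** [7] *For arbitrary $X$, $\mathbf f$ and $\mathbf x^0\in X$, unboundedness of Problem (1) implies $X_{PE}=\emptyset$.*

*Proof* Suppose that $\hat{\mathbf x}\in X_{PE}$, with constant $M$ as in Definition 1, and put $\delta=\max_j|f_j(\mathbf x^0)-f_j(\hat{\mathbf x})|$. Let $(\mathbf x,\mathbf l)$ be feasible for (1), so that $\mathbf f(\mathbf x)\le\mathbf f(\mathbf x^0)$. For each $k$, either $f_k(\hat{\mathbf x})-f_k(\mathbf x)\le0$, or Definition 1 gives an index $j$ with

$$f_k(\hat{\mathbf x})-f_k(\mathbf x)\le M\big(f_j(\mathbf x)-f_j(\hat{\mathbf x})\big)\le M\big(f_j(\mathbf x^0)-f_j(\hat{\mathbf x})\big)\le M\delta .$$

In both cases,

$$l_k=\big(f_k(\mathbf x^0)-f_k(\hat{\mathbf x})\big)+\big(f_k(\hat{\mathbf x})-f_k(\mathbf x)\big)\le(1+M)\delta.\tag{2}$$

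Hence the objective of (1) never exceeds $m(1+M)\delta$. □

This is the whole proof. It uses only Definition 1 and elementary rules for inequalities. The next remark is needed only by a reader who starts from another definition and prefers not to invoke the equivalence.

*Remark 1* Let $\hat{\mathbf x}$ satisfy Definition 2 or Definition 3. For $t>0$, put

$$\mathbf w_k=t^{-1}\big(\mathbf f(\mathbf x^0)-\mathbf f(\hat{\mathbf x})\big)-\mathbf e_k,$$

which tends to $-\mathbf e_k$ as $t\to\infty$. Fix $t$ so large that, for every $k$, we have $\mathbf w_k\notin K$ in Benson's case and $-\mathbf w_k\in C$ in Henig's case. This is possible because $-\mathbf e_k$ lies outside the closed set $K$ in the first case, and $\mathbf e_k\in\operatorname{int}C$ in the second.

Suppose that a feasible pair $(\mathbf x,\mathbf l)$ of (1) has $l_k>t$. Then $\mathbf r=\mathbf l-t\mathbf e_k\in\mathbb R^m_+\setminus\{\mathbf 0\}$ and

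$$t\mathbf w_k=\mathbf f(\mathbf x)+\mathbf r-\mathbf f(\hat{\mathbf x}).$$

In Benson's case this gives $\mathbf w_k\in K$. In Henig's case it gives $\mathbf f(\hat{\mathbf x})-\mathbf f(\mathbf x)=\mathbf r-t\mathbf w_k\in C\setminus\{\mathbf 0\}$, because $C$ is convex and pointed. Both conclusions are contradictions, so the objective of (1) is at most $mt$.

The choice of $t$ in Henig's case is the first step of the proof in [7]. Bounding each $l_k$ separately makes the convex combinations used there unnecessary. Testing a Henig cone on perturbed unit vectors also appears in Weidner's comparison of the definitions of Geoffrion and Henig [8, Proposition 7].

We turn to scalar problems of the form

$$\min\ g(\mathbf f(\mathbf x))\quad\text{s.t.}\quad\mathbf f(\mathbf x)\le\mathbf u,\quad\mathbf x\in X,\tag{3}$$

where $\mathbf u\in\mathbb R^m$. The hybrid method of Guddat et al. [4] is the case $\mathbf u=\mathbf f(\mathbf x^0)$ and $g(\mathbf y)=\sum_k\lambda_ky_k$ with positive weights. The estimate (2) recovers the result for that method [7, Corollary 1], as well as [9, Theorem 3.3] for lower semicontinuous $g$ on $\mathbb R^m$.

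**Corollary 1** *Let $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be bounded below on every bounded set. Then unboundedness of Problem (3) implies $X_{PE}=\emptyset$.*

*Proof* Suppose that $\hat{\mathbf x}\in X_{PE}$. The proof of Theorem 1 involves $\mathbf x^0$ only through the vector $\mathbf f(\mathbf x^0)$, so we may replace that vector by $\mathbf u$. With $\delta=\max_j|u_j-f_j(\hat{\mathbf x})|$, every feasible point of (3) then satisfies

$$0\le u_k-f_k(\mathbf x)\le(1+M)\delta,\qquad k=1,\ldots,m.$$

Thus $\mathbf f(\mathbf x)$ stays in a fixed bounded box, on which $g$ is bounded below. □

Finally, the factor $1+M$ in (2) cannot be reduced.

*Example 1* Given $M>0$, let $X=\{(0,0),(1,1),(-M,1)\}$ and $\mathbf f(\mathbf x)=\mathbf x$. The point $\hat{\mathbf x}=(0,0)$ satisfies Definition 1 with constant $M$. For $\mathbf x^0=(1,1)$ we have $\delta=1$, and $\mathbf x=(-M,1)$ is feasible for (1) with $l_1=1+M$. So equality holds in (2).
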